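# Exact Limits to Bahadur Efficiency in Convex Models with Bounded Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider i.i.d. sampling from a convex family of densities whose likelihood ratios are at most $R$, and determine the largest local Bahadur efficiency that can be guaranteed over all such families. It equals $(1-1/S)/\log S$. Here $S=(R+1)/(2\sqrt R)$ if one continuous real functional is to be estimated, and $S$ is Specht's ratio if one estimate of the density must serve all functionals by substitution. We also find the exact guarantee for maximum likelihood over convex sieves with bracketing entropy $o(n)$. For every $R>1$ the three constants are distinct and less than one. The models that show sharpness are compact and have polylogarithmic entropy.

*Key words and phrases:* Bahadur bound, convex models, large deviations, sieve maximum likelihood, Specht's ratio, substitution estimates.

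## 1. Introduction

Observations $Y_1,Y_2,\ldots$ are drawn independently from an unknown member $\theta$ of a family $\Theta$ of densities. The dominating measure $\mu$ is $\sigma$-finite, on a countably generated $\sigma$-field. We give $\Theta$ the $L_1$ distance $\|\eta-\theta\|$ and write $K(\eta,\theta)=\int\eta\log(\eta/\theta)\,d\mu$. For a map $g$ from $\Theta$ to a metric space $(\Gamma,D)$ and an estimate $T=\{T_n\}$ of $g$, put

$$\rho(T;\varepsilon,\theta)=-\limsup_{n\to\infty}\frac1n\log P_\theta\big(D(T_n,g(\theta))>\varepsilon\big),$$

$$b(\varepsilon,\theta)=\inf\{K(\eta,\theta):\eta\in\Theta,\ D(g(\eta),g(\theta))>\varepsilon\}.$$

Every consistent estimate has $\rho\le b$ (Bahadur (1960), Bahadur, Gupta and Zabell (1980)). Suppose that

$$b(\varepsilon,\theta)>0\ \text{ for }\varepsilon>0,\qquad b(\varepsilon,\theta)\to0\ \text{ as }\varepsilon\to0. \tag{1.1}$$

The local Bahadur efficiency of $T$ is then

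$$\operatorname{eff}(T,\theta)=\liminf_{\varepsilon\to0}\frac{\rho(T;\varepsilon,\theta)}{b(\varepsilon,\theta)}.$$

For an estimate $U=\{U_n\}$ with values in $\Theta$, put

$$\rho_K(U;t,\theta)=-\limsup_{n\to\infty}\frac1n\log P_\theta(K(U_n,\theta)\ge t),\qquad \operatorname{Eff}(U,\theta)=\liminf_{t\to0}\frac{\rho_K(U;t,\theta)}{t}.$$

An error larger than $\varepsilon$ in $g(U_n)$ forces $K(U_n,\theta)\ge b(\varepsilon,\theta)$. This gives the following substitution principle.

**Proposition 1.** (Bahadur (1983)) *If $g$ satisfies* (1.1), *then* $\operatorname{eff}(g(U),\theta)\ge\operatorname{Eff}(U,\theta)$.

Shen (2001) gave conditions under which approximate sieve maximum likelihood estimates (MLEs) have $\operatorname{Eff}\ge1$ in infinite-dimensional models. Besides a convexity assumption and a weak entropy condition, he requires a shrinkage property in the supremum norm. For a family of densities, his condition D3 is met by showing that

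$$\sup_y|1-\theta(y)/\eta(y)|=O\big(K(\eta,\theta)^{\beta/2}\big)\quad\text{for some }\beta>0. \tag{1.2}$$

His quadratic expansions D1 and D2 also follow from (1.2). We ask what remains at the endpoint $\beta=0$, where likelihood ratios are bounded but need not approach one and the expansions are no longer available.

It is known that the bound $b$ is in general unattainable at fixed $\varepsilon$, for instance in curved exponential families (Kester and Kallenberg (1986)). In regular models that loss disappears as $\varepsilon\to0$. Bounds based on two-point testing are due to Sievers (1978) for location families, and to Hayashi (2006) for non-regular families in which $K$ is infinite. Puhalskii and Spokoiny (1998) developed a general minimax theory of large deviations, and Ermakov (2025) extended the local bound to moderate deviations. Two-point Hellinger bounds govern the minimax risk for linear functionals on convex sets (Donoho and Liu (1991), Juditsky and Nemirovski (2009)). Limits to substitution on the $\sqrt n$ scale were found by Bickel and Ritov (2003). When likelihood ratios are bounded by $R$, Hellinger inequalities such as those of Wong and Shen (1995) give the MLE an efficiency of order at least $1/\log R$ for large $R$. They do not give the constant, or show that any loss is necessary.

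We solve this problem exactly in three forms: for one real functional, for substitution estimates, and for the sieve MLE. Theorems 1 and 2 give the guarantees, and Theorems 3 and 4 show that none can be improved. In particular, Shen's conclusion fails at $\beta=0$ for every estimate, even for a single linear functional. Substitution has a further cost, which approaches a factor of two as $R\to\infty$. Maximum likelihood has a strictly smaller guarantee than the best substitution estimate.

The guarantees are stated in Section 2 and the matching bounds in Section 3. Section 4 treats equicontinuous families, densities with a known marginal, and current status data. Section 5 contains the proofs.

## 2. Attainable Efficiencies

Fix $1<R<\infty$.

**Condition A1)** $\Theta$ is convex.

**Condition A2)** $\eta(y)\le R\,\theta(y)$ for all $y$ and all $\eta,\theta\in\Theta$.

### 2.1. The constants

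For $S\ge1$ and $0\le p\le1$, let

$$\phi(S)=\frac{1-1/S}{\log S}=\int_0^1S^{-x}\,dx,\qquad S_p(R)=\frac{pR+1-p}{R^p}.$$

The function $\phi$ decreases strictly from $\phi(1)=1$ to $0$. The quantity

$$S_*(R)=\max_{0\le p\le1}S_p(R)=\frac{(R-1)R^{1/(R-1)}}{e\log R}$$

is the ratio of Specht (1960). Also let

$$h(r)=r\log r-r+1,\qquad \chi_\lambda(r)=1+\lambda(r-1)-e^{\lambda(1-1/r)}.$$

The quotient $\chi_\lambda/h$ extends continuously to $r=1$ with value $2\lambda-\lambda^2$. Define

$$\kappa_1(R)=\phi\Big(\frac{R+1}{2\sqrt R}\Big),\qquad \kappa_*(R)=\phi(S_*(R)),\qquad \kappa_{ML}(R)=\max_{\lambda\ge0}\ \min_{1/R\le r\le R}\frac{\chi_\lambda(r)}{h(r)}.$$

We set $\kappa_1(1)=\kappa_*(1)=1$.

**Proposition 2.** *For every $R>1$,*

$$0<\kappa_{ML}(R)\le\phi\big(R^{(R-1)/(R+1)}\big)<\kappa_*(R)<\kappa_1(R)<1.$$

*Write $L=\log R$. As $R\to1$, $1-\kappa_1\sim1-\kappa_*\sim L^2/16$ and $1-\kappa_{ML}\sim L^2/4$. As $R\to\infty$, $\kappa_1\sim2/L$ and $\kappa_*\sim\kappa_{ML}\sim1/L$.*

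### 2.2. Estimates with the best guarantee

Let $R_\theta\in[1,R]$ be the infimum of those $R'>1$ for which $\eta\le R'\eta'$ a.e. for all $\eta,\eta'$ in some neighborhood of $\theta$ in $\Theta$. Under A2, property (1.2) implies $R_\theta=1$.

**Theorem 1.** *Assume* A1 *and* A2.

(a) *There is a $\Theta$-valued estimate $U$ such that, for all $\theta\in\Theta$ and $t>0$,*

$$\rho_K(U;t,\theta)\ge\kappa_*(R)\,t,\qquad \operatorname{Eff}(U,\theta)\ge\kappa_*(R_\theta).$$

(b) *For each continuous $g:\Theta\to\mathbb R$ there is an estimate $T$ such that, for all $\theta\in\Theta$ and $\varepsilon>0$,*

$$\rho(T;\varepsilon,\theta)\ge\kappa_1(R)\,b(\varepsilon,\theta).$$

*Moreover $\operatorname{eff}(T,\theta)\ge\kappa_1(R_\theta)$ wherever* (1.1) *holds.*

No entropy condition is needed, and the estimates do not depend on $R$, $t$ or $\varepsilon$.

### 2.3. Sieve maximum likelihood

Let $\mathbb P_n$ denote the sample average. Given sets $\Theta_n\subset\Theta$ and nonnegative constants $a_n\to0$, an approximate sieve MLE is a measurable $\hat\theta_n\in\Theta_n$ with $\mathbb P_n\log\hat\theta_n\ge\sup_{\eta\in\Theta_n}\mathbb P_n\log\eta-a_n$.

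**Condition B1)** Each $\Theta_n$ is convex, and each $\theta\in\Theta$ is the limit of a sequence $\pi_n\theta\in\Theta_n$.

**Condition B2)** For each $\delta>0$, $\Theta_n$ can be covered by $e^{o(n)}$ brackets of $L_1$ width $\delta$.

**Theorem 2.** *Under* A1, A2, B1 *and* B2, *every approximate sieve MLE satisfies $\rho_K(\hat\theta;t,\theta)\ge\kappa_{ML}(R)\,t$ for all $\theta\in\Theta$ and $t>0$.*

## 3. Sharpness of the Constants

The extremal models are regressions with a discrete covariate of known distribution. Put

$$v_j=2^{-j^2},\qquad w_j=v_j^3\Big/\sum_{l\ge1}v_l^3,\qquad j\ge1.$$

Let $B$ be a compact convex set of positive probability vectors on a finite set, satisfying A2. We observe $Y=(X,Z)$, where $P(X=j)=w_j$ and the law of $Z$ given $X=j$ is an arbitrary $\theta_j\in B$. Call this model $\Theta_B$.

The model satisfies A1 and A2, and $K(\eta,\theta)=\sum_jw_jK(\eta_j,\theta_j)$. Its topology is the product topology, so it is compact. Its bracketing entropy at width $\delta$ is $O((\log(1/\delta))^{3/2})$, because only $O((\log(1/\delta))^{1/2})$ coordinates need to be discretized.

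For integers $0<k<m$, let $B_{k,m}$ consist of the probability vectors on $\mathbb Z/m\mathbb Z$ with entries in $[a,Ra]$, where $a=1/(kR+m-k)$. With $A_i=\{i+1,\ldots,i+k\}$, define

$$g_i(\theta)=\sum_{j\ge1}v_j\big(\theta_j(A_i)-k/m\big),\qquad i=1,\ldots,m.$$

These are nonconstant continuous linear functionals on a convex model, so they satisfy (1.1) everywhere. Their sum is zero.

**Theorem 3.** *Let $B=B_{k,m}$. Let $T^1,\ldots,T^m$ be any estimates of $g_1,\ldots,g_m$, possibly randomized, with $\sum_iT^i_n=0$. Then*

$$\min_i\operatorname{eff}(T^i,\theta)\le\phi(S_{k/m}(R))$$

*for all $\theta\in\Theta_B$ outside a set of first category. In particular, this holds on a dense set.*

**Corollary.** (a) *For $B=B_{1,2}$, every estimate of $g_1$ has efficiency at most $\kappa_1(R)$ outside a set of first category.*

(b) *For each $\kappa>\kappa_*(R)$ there are $k,m$ such that every $\Theta_B$-valued estimate $U$, with $B=B_{k,m}$, satisfies*

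$$\operatorname{Eff}(U,\theta)\le\min_i\operatorname{eff}(g_i(U),\theta)<\kappa$$

*outside a set of first category.*

For (a), take $T^2=-T^1$. For (b), take $k/m$ near the maximizer of $S_p(R)$ and use Proposition 1.

**Theorem 4.** *For each $\kappa>\kappa_{ML}(R)$ there are a model $\Theta_B$, a nonconstant continuous linear functional $g$ and a point $\theta$ such that $\operatorname{eff}(g(\hat\theta),\theta)<\kappa$ for every approximate sieve MLE whose sieve satisfies* B1.

**Remarks**

1. The models $\Theta_B$ meet Shen's identifiability, envelope, convexity and entropy requirements. They also meet D3 with $\beta=0$ and $W=1$. Thus (1.2), together with the expansions derived from it, cannot be replaced by boundedness, however close $R$ is to one.

2. Take $\kappa<\kappa_1(R)$ in part (b) of the Corollary. By Theorem 1(b), each of $g_1,\ldots,g_m$ can be estimated with efficiency at least $\kappa_1(R)$ everywhere. Estimates that achieve this cannot respect the identity $\sum_ig_i=0$.

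3. Theorem 3 assumes no consistency, equivariance or uniformity in $\theta$. The three constants are worst-case values over models, and a particular model may allow more.

## 4. Examples

**Example 1. Equicontinuous families.** Let $\Theta$ be a convex equicontinuous family of densities on $[0,1]$, bounded away from zero. Convergence in $L_1$ within $\Theta$ is uniform, so $R_\theta=1$ and Theorem 1 gives $\operatorname{Eff}\ge1$. This includes the Hölder classes in Example 5 of Shen (2001), and allows any modulus of continuity.

**Example 2. A known marginal.** Let $\Theta$ consist of all measurable densities on $[0,1]^2$ with values in $[1/2,2]$ and uniform first marginal. Here $R=4$. By Theorem 1, some estimate has $\operatorname{Eff}\ge\kappa_*(4)>0.891$ everywhere. Each continuous real functional satisfying (1.1) can be estimated with efficiency at least $\kappa_1(4)>0.896$.

Cut the first axis into intervals of lengths $w_j$ and the second into thirds. The members of $\Theta$ that are constant on the cells form a copy of $\Theta_B$ with $B=B_{1,3}$. In this submodel, the position within a cell only supplies randomization. Averaging an estimate over the cells puts it in the submodel and does not increase $K(\cdot,\theta)$ for $\theta$ in the submodel. By Theorem 3, every $\Theta$-valued estimate therefore has $\operatorname{Eff}\le\phi(2^{1/3})<0.893$ somewhere.

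**Example 3. Current status data.** Let $X$ be uniform on $[0,1]$ and let $Z$ be binary with $P(Z=1\mid X=x)=F(x)$. Suppose that $F$ is nondecreasing with values in $[1/(R+1),R/(R+1)]$. We show in Section 5 that

$$\max_U\ \inf_\theta\ \operatorname{Eff}(U,\theta)=\kappa_1(R). \tag{4.1}$$

If the restriction on the range of $F$ is removed, then $\inf_\theta\operatorname{Eff}(U,\theta)=0$ for every estimate with values in the model.

## 5. Proofs

Under A2 we may take $\mu$ to be a member of the model. Then $\mu$ is a probability measure and $1/R\le\theta\le R$. A2 also gives

$$|K(\eta,\theta)-K(\eta,\theta')|\le R\|\theta-\theta'\|,\qquad\eta,\theta,\theta'\in\Theta. \tag{5.1}$$

We use Pinsker's inequality $\|\eta-\theta\|^2\le2K(\eta,\theta)$, and the minimax theorem for continuous convex-concave functions on compact convex sets (Sion (1958)). For $u\ge1$ put

$$\psi(u)=\frac{h(u)}{u-1}=\int_0^1\log(1+x(u-1))\,dx=\frac1{\phi(u)}-1.$$

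This function is increasing, and $\psi(u)\ge\frac12\log u$ by concavity of the logarithm.

The first lemma is the inequality behind $\kappa_1$.

**Lemma 1.** *Let $S=S_{1/2}(R)$ and $c=\psi(S)$. Fix $p\in[0,1]$ and write $u_x(r)=(xr+1-x)r^{-p}$. There is $s\in[0,1]$ such that*

$$h(u_s(r))\le c\,(u_p(r)-1)\qquad\text{for }1/R\le r\le R. \tag{5.2}$$

**Proof.** By the symmetry $(p,s,r)\mapsto(1-p,1-s,1/r)$, assume $p\le1/2$. Put $\ell=\frac12\log R$ and $\tau=1-2p$. Then $S=\cosh\ell$ and

$$a_\pm:=u_p(R^{\pm1})=e^{\pm\tau\ell}(\cosh\ell\mp\tau\sinh\ell).$$

Since $1+\tau\tanh\ell\le e^{\tau\ell}$, we have $a_-\le S$. The function $u_p$ is at least one and is convex in $\log r$. If $a_+\le S$, then $1\le u_p\le S$ on $[1/R,R]$, and $s=p$ works.

Assume from now on that $a_+>S$. Then $0<p<1/2$ and $a_->1$.

*Step 1: the endpoints.* Put $\alpha_\pm=e^{\mp\tau\ell}(a_\pm-1)$. Then

$$\alpha_--\alpha_+=2(\tau\sinh\ell-\sinh\tau\ell)\ge0,\qquad \alpha_-+\alpha_+=2(\cosh\ell-\cosh\tau\ell)\le2(S-1).$$

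Hence

$$\alpha_+\le\alpha_-,\qquad(a_+-1)(a_--1)=\alpha_+\alpha_-\le(S-1)^2. \tag{5.3}$$

Let $H(z)=\log h(1+e^z)$. With $x=e^z$,

$$\frac1{H'(z)}=1+\frac1x-\frac1{\log(1+x)}\in(0,1).$$

This expression increases in $x$, because $\log(1+x)\le x/\sqrt{1+x}$. So $H$ is concave. Its tangent at $z=\log(S-1)$ gives, for some $\gamma\in(0,1)$,

$$h(u)\le h(S)\Big(\frac{u-1}{S-1}\Big)^{1/\gamma},\qquad u\ge1.$$

Consequently, for $u,v\ge1$,

$$u-1\le(S-1)^{1-\gamma}(v-1)^\gamma\quad\text{implies}\quad h(u)\le c(v-1). \tag{5.4}$$

Put $\omega=((a_+-1)/(S-1))^{1-\gamma}>1$. The number $1+(a_+-1)/\omega$ lies in $(S,a_+)$. As $x$ runs from $0$ to $p$, $u_x(R)$ increases from $R^{-p}$ to $a_+$. We can therefore choose $s\in(0,p)$ with

$$u_s(R)=1+(a_+-1)/\omega.$$

By (5.4), inequality (5.2) holds at $r=R$.

Let $d=2(p-s)\sinh\ell$. Direct calculation gives

$$a_+-u_s(R)=e^{\tau\ell}d,\qquad u_s(1/R)-a_-=e^{-\tau\ell}d.$$

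Thus $d=\alpha_+(1-1/\omega)$. By (5.3),

$$0<u_s(1/R)-1\le(a_--1)(2-1/\omega)\le(a_--1)\,\omega\le(S-1)^{1-\gamma}(a_--1)^\gamma.$$

By (5.4), inequality (5.2) also holds at $r=1/R$.

*Step 2: a bound on $p-s$.* Since $u_s(R)\ge S$,

$$d\le e^{-\tau\ell}(a_+-S)=(1-e^{-\tau\ell})\cosh\ell-\tau\sinh\ell\le\tau(\ell\cosh\ell-\sinh\ell).$$

With $y=\tanh\ell$,

$$\ell\coth\ell-1=\sum_{j\ge1}\frac{y^{2j}}{2j+1}\le\sum_{j\ge1}\frac{y^{2j}}{2j}=\log S\le2c.$$

Therefore $p-s\le\tau c\le(1-p)c$. Since also $0<p-s<p$,

$$(p-s)^2<c\,p(1-p). \tag{5.5}$$

*Step 3: the interior.* Let $V(r)=r^p[c(u_p(r)-1)-h(u_s(r))]$. Differentiation gives $V(1)=V'(1)=0$ and

$$r^2(sr+1-s)V''(r)=-p(1-s)^2+(1+c)p(1-p)\big[(1-s)r^p+sr^{1+p}\big]-(1-p)s^2r^2.$$

The coefficients on the right, ordered by exponent, have two sign changes. By Descartes' rule for real exponents, there are at most two positive zeros. The right side is negative near $0$ and near $\infty$. At $r=1$ it equals $cp(1-p)-(p-s)^2$, which is positive by (5.5).

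Hence, as $r$ moves away from $1$ in either direction, $V$ is first convex and then concave. It is nonnegative on the convex part, and it is nonnegative at $R^{\pm1}$ by Step 1. So $V\ge0$ on $[1/R,R]$. ∎

**Lemma 2.** *Let $\xi_1,\ldots,\xi_m$ be densities with $\xi_i\le R\xi_j$ a.e. for all $i,j$, and let $q$ be a density with all $K(q,\xi_j)$ finite. Some convex combination $\eta$ of the $\xi_j$ satisfies*

$$\kappa_*(R)K(\eta,\xi_j)\le K(q,\xi_j),\qquad j=1,\ldots,m.$$

*If $m=2$, the same holds with $\kappa_1(R)$ in place of $\kappa_*(R)$.*

**Proof.** Write $\kappa$ for the constant in question. By the minimax theorem, it suffices to find, for each probability vector $\pi$, a convex combination $\eta$ with

$$\kappa\sum_j\pi_jK(\eta,\xi_j)\le\sum_j\pi_jK(q,\xi_j).$$

Put $A=\sum_j\pi_j\xi_j$ and $G=\prod_j\xi_j^{\pi_j}$. For any density $f$ on their support,

$$\sum_j\pi_jK(f,\xi_j)=\int G\,h(f/G)\,d\mu+\int(A-G)\,d\mu. \tag{5.6}$$

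Since $h\ge0$, it is enough that, pointwise,

$$h(\eta/G)\le(1/\kappa-1)(A/G-1). \tag{5.7}$$

For $m=2$ and $\kappa=\kappa_1(R)$, this is Lemma 1 with $r=\xi_1/\xi_2$ and $p=\pi_1$.

For $\kappa=\kappa_*(R)$, take $\eta=A$. At a given point the values $\xi_j$ lie in some interval $[a,Ra]$. Write $A=a(pR+1-p)$ there. Concavity of the logarithm gives $G\ge aR^p$, so $1\le A/G\le S_*(R)$. Now (5.7) follows because $\psi$ is increasing. ∎

The next lemma uses the multinomial bound of Hoeffding (1965) on slowly refined partitions, a device familiar from testing (Tusnády (1977)).

**Lemma 3.** *Assume* A2. *There is a density estimate $q_n$, not restricted to $\Theta$ and taking finitely many bounded values for each $n$, with the following property. For all $\theta\in\Theta$, $t>0$ and sequences $\theta'_n\to\theta$ in $\Theta$,*

$$\limsup_{n\to\infty}\frac1n\log P_\theta(K(q_n,\theta'_n)>t)\le-t.$$

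**Proof.** Take nested finite partitions that generate the $\sigma$-field, the $n$th having at most $\sqrt n$ cells. Let $q_n$ be the histogram on the $n$th partition, and let $\bar\theta_n$ be the cell average of $\theta$. By martingale convergence, $\|\bar\theta_n-\theta\|\to0$. Counting the possible vectors of cell frequencies gives

$$P_\theta(K(q_n,\bar\theta_n)>t')\le(n+1)^{\sqrt n}e^{-nt'}.$$

The functions $f_n=\log(\bar\theta_n/\theta'_n)$ are uniformly bounded and tend to zero in measure. For $M>0$, Jensen's inequality gives

$$K(q_n,\theta'_n)-K(q_n,\bar\theta_n)=\int q_nf_n\,d\mu\le\frac1M\Big[K(q_n,\bar\theta_n)+\log\int\bar\theta_ne^{Mf_n}\,d\mu\Big].$$

The logarithmic term is nonrandom and tends to zero. Given $t'<t$, choose $M$ with $(1+1/M)t'<t$. The upper limit in the lemma is then at most $-t'$. Let $t'\uparrow t$. ∎

**Lemma 4.** *In $\Theta_B$, let $g(\theta)=\sum_lv_l\theta_l(A)$ for a set $A$ of values of $Z$. There are constants $\delta_j\to0$ such that $K(\eta,\theta)\le w_j\log R$ implies*

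$$\big|g(\eta)-g(\theta)-v_j(\eta_j(A)-\theta_j(A))\big|\le\delta_jv_j.$$

**Proof.** For $l<j$, Pinsker's inequality gives $|\eta_l(A)-\theta_l(A)|\le(\log R)^{1/2}(v_j/v_l)^{3/2}$. So we may take

$$\delta_j=(\log R)^{1/2}\sum_{l<j}(v_j/v_l)^{1/2}+\sum_{l>j}v_l/v_j.\qquad∎$$

The last lemma is the usual change of measure, as in Bahadur (1960).

**Lemma 5.** *Let $q$ be a density with $K(q,\theta)<\infty$. Let $E_n$ be events determined by $Y_1,\ldots,Y_n$ and an independent randomization. If $\limsup_nP_q(E_n)>0$, then $\limsup_nn^{-1}\log P_\theta(E_n)\ge-K(q,\theta)$.*

**Proof.** For $\delta>0$, the event $E_n'=\{\mathbb P_n\log(q/\theta)\le K(q,\theta)+\delta\}$ has $P_q$-probability tending to one. Also $P_\theta(E_n)\ge e^{-n(K(q,\theta)+\delta)}P_q(E_n\cap E'_n)$. ∎

**Proof of Theorem 1.** We treat the two parts together. In (a), let $g$ be the identity and $\kappa=\kappa_*$. In (b), let $\kappa=\kappa_1$.

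Fix a dense sequence $\xi_1,\xi_2,\ldots$ in $\Theta$. Among all $\eta_1,\ldots,\eta_n\in\Theta$ with $g(\eta_1)=\cdots=g(\eta_n)$, choose a system that minimizes

$$W_n=\max_{j\le n}\frac{K(\eta_j,\xi_j)}{K(q_n,\xi_j)+1/n}$$

to within $1/n$. The estimate is the common value of the $g(\eta_j)$. It is measurable because $q_n$ takes finitely many values.

Suppose that $J\subset\{1,\ldots,n\}$ and that $\xi_i\le R'\xi_j$ a.e. for $i,j\in J$. We claim that there are $\zeta_j\in\Theta$, $j\in J$, with a common value of $g$ and

$$\kappa(R')K(\zeta_j,\xi_j)\le K(q_n,\xi_j). \tag{5.8}$$

In case (a), this is Lemma 2. In case (b), the solutions $\zeta_j$ of (5.8) form a convex set for each $j$, so their image under $g$ is an interval. By Lemma 2 with $m=2$, any two of these intervals meet. Finitely many intervals that meet in pairs have a common point, which proves the claim.

Taking $J=\{1,\ldots,n\}$ shows that $W_n\le1/\kappa(R)+1/n$. Fix $\theta$, and choose $j_n\le n$ with $\xi_{j_n}\to\theta$. On the event $E_n(t)=\{K(q_n,\xi_{j_n})\le t\}$, (5.1) gives

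$$K(\eta_{j_n},\theta)\le W_n(t+1/n)+R\|\xi_{j_n}-\theta\|. \tag{5.9}$$

If $t<\kappa(R)x$, the right side is less than $x$ for all large $n$. Lemma 3 therefore yields

$$\limsup_{n\to\infty}\frac1n\log P_\theta(K(\eta_{j_n},\theta)\ge x)\le-\kappa(R)x,\qquad x>0. \tag{5.10}$$

In (a), $U_n=\eta_{j_n}$. In (b), $T_n=g(\eta_{j_n})$, so $|T_n-g(\theta)|>\varepsilon$ implies $K(\eta_{j_n},\theta)\ge b(\varepsilon,\theta)$. This proves the two global bounds.

For the local bounds, fix $R'>R_\theta$. Choose $\delta>0$ such that the ratio bound $R'$ holds on the open ball of radius $\delta$ about $\theta$. Apply (5.8) with $J=\{j\le n:\|\xi_j-\theta\|<\delta\}$, which contains $j_n$ for large $n$. For the other indices $i\le n$, put $\zeta_i=\zeta_{j_n}$.

On $E_n(t)$, Pinsker's inequality shows that $q_n$ and $\zeta_{j_n}$ are both within $O(\sqrt t)$ of $\xi_{j_n}$. For $i\notin J$, small $t$ and large $n$, it follows that $K(q_n,\xi_i)\ge\delta^2/8$. Moreover,

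$$K(q_n,\xi_i)\ge\int q_n\log(\zeta_i/\xi_i)\,d\mu\ge K(\zeta_i,\xi_i)-\|q_n-\zeta_i\|\log R.$$

Hence $K(\zeta_i,\xi_i)/K(q_n,\xi_i)\le1+O(\sqrt t)$, uniformly in $i\notin J$. This is at most $1/\kappa(R')$ for small $t$.

Thus $W_n\le1/\kappa(R')+1/n$ on $E_n(t)$ for small $t$ and large $n$. By (5.9), inequality (5.10) holds with $R'$ in place of $R$ for all small $x$. Let $R'\downarrow R_\theta$. ∎

**Proof of Theorem 2.** As in van de Geer (1993), we compare $\hat\theta_n$ with its mixtures with $\pi_n\theta$. Put $x_n=\pi_n\theta/\hat\theta_n-1$, so that $-1\le x_n\le R$. For $0<u\le1/2$, convexity of $\Theta_n$ gives

$$a_n\ge\mathbb P_n\log(1+ux_n)\ge u\,\mathbb P_nx_n-u^2R^2.$$

Letting $u\to0$ slowly with $n$, we obtain nonrandom $\epsilon_n\to0$ such that

$$\mathbb P_n(1-\pi_n\theta/\hat\theta_n)\ge-\epsilon_n. \tag{5.11}$$

Cover $\{\eta\in\Theta_n:K(\eta,\theta)\ge t\}$ by $e^{o(n)}$ brackets of width $\delta$. Consider one that contains a member $\eta$ of this set, and let $\bar\eta$ be its upper function. Let $\lambda$ attain the maximum defining $\kappa_{ML}$. If $\hat\theta_n$ lies in the bracket, then (5.11) holds with $\bar\eta$ in place of $\hat\theta_n$. By Markov's inequality, this has probability at most

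$$e^{n\lambda\epsilon_n}\Big(\int\theta\,e^{\lambda(1-\pi_n\theta/\bar\eta)}\,d\mu\Big)^n.$$

We have $|\pi_n\theta/\bar\eta-\theta/\eta|\le R|\pi_n\theta-\theta|+R^2|\bar\eta-\eta|$. So, for a constant $C$ depending only on $R$, the integral is within $C(\delta+\|\pi_n\theta-\theta\|)$ of

$$\int\theta\,e^{\lambda(1-\theta/\eta)}\,d\mu=1-\int\theta\,\chi_\lambda(\eta/\theta)\,d\mu\le1-\kappa_{ML}K(\eta,\theta)\le1-\kappa_{ML}t.$$

Summing over the brackets gives $\rho_K(\hat\theta;t,\theta)\ge\kappa_{ML}t-C\delta$. Let $\delta\to0$. ∎

**Proof of Theorem 3.** Put $p=k/m$ and $S=S_p(R)$. Let $f_i\in B$ equal $Ra$ on $A_i$ and $a$ elsewhere. The average of the $f_i$ is the uniform vector $\bar f$. Let $p'=f_i(A_i)=pR/(pR+1-p)$. This is the largest mass that a member of $B$ can give to $A_i$. Writing $\operatorname{kl}$ for $K$ between Bernoulli laws, we have

$$K(\bar f,f_i)=\operatorname{kl}(p,p')=\log S\le\log R. \tag{5.12}$$

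Let $b_i$ be the Bahadur bound for $g_i$. The set where the conclusion fails is covered by the countably many sets

$$\mathcal F=\{\theta:\rho(T^i;\varepsilon,\theta)\ge\kappa\,b_i(\varepsilon,\theta)\text{ for all }i\text{ and all }\varepsilon<\varepsilon_0\},$$

with rational $\kappa>\phi(S)$ and rational $\varepsilon_0>0$. We show that each $\mathcal F$ is nowhere dense. Otherwise its closure contains, for some $\theta^0$ and $j_0$, every $\theta$ that agrees with $\theta^0$ in the first $j_0$ coordinates.

Fix $0<\delta<(p'-p)/3$ and a large $j>j_0$. Obtain $\theta^i$ and $\bar\theta$ from $\theta^0$ by replacing the $j$th coordinate with $f_i$ and $\bar f$, respectively. Then $\theta^i$ lies in the closure of $\mathcal F$, and

$$g_i(\theta^i)=g_i(\bar\theta)+v_j(p'-p).$$

Define a density $q$, outside the model, under which $X=j$ is rarer than it should be:

$$q=N^{-1}\,\bar\theta\,S^{-1\{X=j\}},\qquad N=1-w_j(1-1/S).$$

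By (5.12), $K(q,\theta^i)=-\log N$ for every $i$. By continuity we can choose $\tilde\theta^i\in\mathcal F$ such that

$$K(q,\tilde\theta^i)\le-\log N+\delta w_j,\qquad|g_i(\tilde\theta^i)-g_i(\theta^i)|<\delta v_j,\qquad\tilde\theta^i_j(A_i)\ge p'-\delta.$$

Put $\varepsilon_j=v_j(p'-p-\delta)$. Since $\sum_i(T^i_n-g_i(\bar\theta))=0$, there is an $i$ for which $P_q(T_n^i\le g_i(\bar\theta))\ge1/m$ for infinitely many $n$. On this event $|T^i_n-g_i(\tilde\theta^i)|>\varepsilon_j$. By Lemma 5,

$$\rho(T^i;\varepsilon_j,\tilde\theta^i)\le-\log N+\delta w_j. \tag{5.13}$$

Next let $\eta\in\Theta_B$ satisfy $|g_i(\eta)-g_i(\tilde\theta^i)|>\varepsilon_j$. For large $j$, Lemma 4 shows that either $K(\eta,\tilde\theta^i)>w_j\log R$, or

$$|\eta_j(A_i)-\tilde\theta^i_j(A_i)|>p'-p-2\delta.$$

In the second case the deviation must be downward, because $\eta_j(A_i)\le p'\le\tilde\theta^i_j(A_i)+\delta$. Then $\eta_j(A_i)<p+2\delta$. Grouping the values of $Z$ into $A_i$ and its complement does not increase $K$. The two cases and (5.12) therefore give

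$$b_i(\varepsilon_j,\tilde\theta^i)\ge w_j\operatorname{kl}(p+2\delta,p'-\delta). \tag{5.14}$$

For large $j$ we have $\varepsilon_j<\varepsilon_0$. Since $\tilde\theta^i\in\mathcal F$, (5.13) and (5.14) imply

$$\kappa\operatorname{kl}(p+2\delta,p'-\delta)\le-w_j^{-1}\log\big(1-w_j(1-1/S)\big)+\delta.$$

Let $j\to\infty$ and then $\delta\to0$. We obtain $\kappa\log S\le1-1/S$, which contradicts $\kappa>\phi(S)$. ∎

**Proof of Theorem 4.** We first find positive probability vectors $f\ne f'$ on a finite set, with $1/R\le f'/f\le R$, such that

$$\sup_{\lambda\ge0}\sum_zf(z)\chi_\lambda\big(f'(z)/f(z)\big)<\kappa K(f',f). \tag{5.15}$$

For $r\ne1$ in $[1/R,R]$, the function $\lambda\mapsto\chi_\lambda(r)$ is concave and is maximized at $r\log r/(r-1)\le1+\log R$. So only $\lambda\in[0,1+\log R]$ matters, both in (5.15) and in the definition of $\kappa_{ML}$.

By the minimax theorem, some probability measure $\nu$ on $[1/R,R]$ has $\int(\chi_\lambda/h)\,d\nu\le\kappa_{ML}$ for all such $\lambda$. By uniform continuity, we can replace $\nu$ with weights $\nu_z$ at finitely many points $r_z\ne1$ and keep the maximum over $\lambda$ below $\kappa$. Put $f(z)=\epsilon\nu_z/h(r_z)$ and $f'(z)=r_zf(z)$, and place the remaining mass of each vector at one additional point. The likelihood ratio there is $1+O(\epsilon)$, so this point contributes $O(\epsilon^2)$ to each side of (5.15). Hence (5.15) holds for small $\epsilon$.

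Let $B$ be the segment joining $f$ and $f'$. Put

$$A=\{f'>f\},\quad\Delta=f'(A)-f(A),\quad g(\eta)=\sum_lv_l\eta_l(A),\quad\theta=(f,f,\ldots).$$

Let $x=1-f/f'$ and $M(\lambda)=\sum_zf(z)e^{\lambda x(z)}$. The function $x$ takes both signs and $M'(0)<0$, so $M$ has a minimizer $\lambda>0$. By (5.15), $1-M(\lambda)<\kappa K(f',f)$. For fixed $j$, define

$$q=N^{-1}\,\theta\,e^{\lambda x(Z)1\{X=j\}},\qquad N=1-w_j(1-M(\lambda)).$$

Since $M'(\lambda)=0$, we have $K(q,\theta)=-\log N$.

Let $\theta'$ be $\theta$ with its $j$th coordinate replaced by $f'$. The continuous function $\eta\mapsto E_q\log(\eta/\theta)$ is a sum of strictly concave functions of the separate coordinates. Each term with $l\ne j$ is maximized at $f$. The derivative of the $j$th term along the segment, at $f'$, is proportional to $M'(\lambda)=0$. So $\theta'$ is the unique maximizer.

The model is compact and has finite bracketing entropy. The uniform law of large numbers and B1 therefore imply that $\hat\theta_n\to\theta'$ in $P_q$-probability. Fix $0<\delta<1/2$ and put $\varepsilon_j=(1-\delta)\Delta v_j$. Lemma 5 gives $\rho(g(\hat\theta);\varepsilon_j,\theta)\le-\log N$. For large $j$, Lemma 4 gives

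$$b(\varepsilon_j,\theta)\ge w_jK\big(f+(1-2\delta)(f'-f),f\big),$$

because $K(\cdot,f)$ increases along the segment and is at most $\log R$. Letting $j\to\infty$ and then $\delta\to0$ yields

$$\operatorname{eff}(g(\hat\theta),\theta)\le\frac{1-M(\lambda)}{K(f',f)}<\kappa.\qquad∎$$

**Proof of Proposition 2.** We have $S_{1/2}>1$, and the derivative of $\log S_p$ at $p=1/2$ is $2\tanh(L/2)-L<0$. Hence $\kappa_*<\kappa_1<1$.

Take $f=(1,R)/(R+1)$ and $f'=(R,1)/(R+1)$. Then $K_0:=K(f',f)=L(R-1)/(R+1)$. Jensen's inequality under $f'$ gives $\sum fe^{\lambda(1-f/f')}\ge e^{-K_0}$ for all $\lambda$. Therefore $\kappa_{ML}K_0\le1-e^{-K_0}$, that is, $\kappa_{ML}\le\phi(e^{K_0})$.

The chord of $r\log r$ over $[1/R,R]$ has value $K_0$ at $r=1$. The identity $\log S_p=\operatorname{kl}(p,p')$ in (5.12) holds for every $0<p<1$, and both likelihood ratios in it lie strictly inside $[1/R,R]$. Strict convexity gives $\log S_*<K_0$, so $\phi(e^{K_0})<\kappa_*$.

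For $0<\lambda<1$ and $r\ne1$, we have $e^{\lambda(1-1/r)}\le r^\lambda<1+\lambda(r-1)$. Thus $\chi_\lambda/h$ is positive and continuous on $(0,\infty)$, and $\kappa_{ML}>0$. The quotient tends to $1-\lambda$ as $r\to0$ and is asymptotic to $\lambda/\log r$ as $r\to\infty$. Hence $\liminf_{R\to\infty}L\kappa_{ML}\ge1$. Since $\log S_*\sim L$ and $\log S_{1/2}\sim L/2$, the statements for $R\to\infty$ follow.

As $R\to1$, $\log S_p=p(1-p)L^2/2+O(L^3)$ uniformly in $p$, and $1-\phi(S)\sim\frac12\log S$ as $S\to1$. This gives the expansions of $\kappa_1$ and $\kappa_*$. Since $K_0\sim L^2/2$, it also gives $1-\kappa_{ML}\ge(1+o(1))L^2/4$. For the reverse inequality take $\lambda=1$. With $y=1-1/r-\log r$,

$$h(r)-\chi_1(r)=r(e^y-1-y)\sim\tfrac14(\log r)^2h(r)\qquad\text{as }r\to1.\qquad∎$$

**Proof of (4.1).** Write $S=S_{1/2}(R)$, and take densities with respect to the product of Lebesgue and counting measure.

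For attainability, let $G$ be a weighted geometric mean of members $\xi_j$ of the model, with weights $\pi_j$. Put $N(x)=G(x,0)+G(x,1)$. The density $\eta=G/N$ belongs to the model, since its log-odds is the average of their log-odds. Also

$$1\ge N(x)\ge2\sqrt{G(x,0)G(x,1)}\ge1/S.$$

Thus, by (5.6), every density $q$ satisfies

$$\phi(S)\sum_j\pi_jK(\eta,\xi_j)=-\phi(S)\int_0^1\log N\,dx\le\int_0^1(1-N)\,dx\le\sum_j\pi_jK(q,\xi_j).$$

The model is convex and compact. The minimax theorem now gives the inequalities of Lemma 2 with the constant $\kappa_1(R)$, for every $m$ and with $\eta\in\Theta$. The proof of Theorem 1(a) then yields an estimate with $\operatorname{Eff}\ge\kappa_1(R)$ everywhere.

For the upper bound, let $\theta^u$ correspond to the function $F$ that jumps from $1/(R+1)$ to $R/(R+1)$ at $u\in(0,1)$. Suppose that $\operatorname{Eff}(U,\theta^u)>\kappa_1(R)$ for all $u$. Then there are $\kappa>\kappa_1(R)$ and $t_0>0$ such that infinitely many $u$ satisfy $\rho_K(U;t,\theta^u)\ge\kappa t$ for all $t<t_0$. Choose two of them, $u<u'$, with $w=u'-u$ small.

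The sum $\operatorname{kl}(y,1/(R+1))+\operatorname{kl}(y,R/(R+1))$ is minimized over $y\in[0,1]$ at $y=1/2$. Hence every $\eta$ in the model satisfies

$$K(\eta,\theta^u)+K(\eta,\theta^{u'})\ge2w\log S. \tag{5.16}$$

So at least one of $K(U_n,\theta^u)$ and $K(U_n,\theta^{u'})$ is at least $w\log S$. The density $q$ proportional to $(\theta^u\theta^{u'})^{1/2}$ has

$$K(q,\theta^u)=K(q,\theta^{u'})=-\log(1-w(1-1/S)).$$

Lemma 5 gives $\kappa w\log S\le-\log(1-w(1-1/S))$, which is false for small $w$. This proves (4.1).

Inequality (5.16) holds for every $F$ with values in $[0,1]$. The upper bound therefore applies to the unrestricted model for every $R$. Letting $R\to\infty$ proves the last assertion of Example 3. ∎
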